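# Sharp Growth Thresholds for the Diffusion Bridge Score Identity of Partially Observed Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how fast the diffusion coefficient $\sigma_\theta$ may grow in the bridge representation of the score function, on which the unbiased estimation method of Alvarez and Jasra is built. We work in continuous time with uniformly elliptic diffusions. The coefficients are $\mathcal C^2$ and, together with their parameter derivatives, globally Lipschitz. The initial law is sub-Gaussian and the observation densities are bounded and regular.

For guided bridges with a linear auxiliary process we prove the identity in any dimension, with all moments finite, when $\|\sigma_\theta(x)\|=o(|x|^{1/3})$. This condition is sharp. For each $\alpha\in(1/3,1)$ we construct a scalar model with $\sigma_\theta(x)=O(|x|^\alpha)$ whose score integrand has no finite moment of any positive order under the exact smoother. For Delyon–Hu bridges the threshold is $1/2$. Between each threshold and linear growth we find the worst-case tail exponent. We also show that the guided identity fails for two correlated diffusions with volatilities $\theta\sqrt{1+x_i^2}$, and that saturating the guiding term removes the growth restriction.

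## 1 Introduction

Gradient methods for fitting a partially observed diffusion need the score function to be written as an expectation under the smoother. If the parameter enters the diffusion coefficient, Girsanov's theorem does not supply such a formula. One remedy is to express the path between two observation times through its endpoints and the Brownian motion driving a bridge proposal [17]. The log-weight of the proposal is then differentiated with that Brownian motion held fixed. This is done with the Delyon–Hu bridge [4] in [16], and with the guided bridge of [15] in [2] and [8, Section 6]. Alvarez and Jasra [1] base an unbiased estimator of the maximum likelihood parameter on the guided version.

The identity is stated in [1] for uniformly elliptic, globally Lipschitz coefficients, provided that the derivatives exist. The main theorem there assumes that the discretized integrand is bounded uniformly in the level, and the authors suggest that a moment condition could be used instead. We know of no earlier conditions on the coefficients that make the integrand integrable. We show that Lipschitz continuity does not give it any moment, and we find the growth rate at which moments are lost. Under the assumptions of Section 4.1, our contributions are the following.

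- We prove the identity, with all moments, if $\|\sigma_\theta(x)\|=o(|x|^{1/3})$ for guided bridges with a linear auxiliary process. For Delyon–Hu bridges $o(|x|^{1/2})$ suffices.
- We show that neither $o$ can be replaced by $O$. For each larger exponent below one, we obtain matching worst-case bounds on the tail of the integrand, which decays more slowly than any power.
- We give a simple two-dimensional model in which the guided integrand exceeds $h$ with probability at least $c\exp\{-C(\log\log h)^2\}$.
- We show that the obstruction lies in the guiding term, by giving one that needs no growth condition.

The exponents have a short heuristic explanation. If $\sigma_\theta$ grows like $|x|^\alpha$, the smoothed path visits $x$ with probability about $\exp(-c|x|^{2-2\alpha})$. At $x$ the guiding drift points towards the endpoint, but its Jacobian can have a positive eigenvalue. This eigenvalue can be of order $|x|^{1+\alpha}$ for the guided bridge and of order $|x|$ for the Delyon–Hu bridge. The parameter derivative of the path grows exponentially at that rate. The two effects balance at $\alpha=1/3$ and $\alpha=1/2$ respectively. The main difficulty in the lower bound is to rule out cancellation in the integrand.

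The closest negative results concern importance weights. Ruzayqat and Awadelkarim [14, Propositions 5.3 and 5.6] show that the weights of bridge proposals can have infinite variance even for bounded coefficients. The failure found here is different: it cannot occur for bounded $\sigma_\theta$, and it persists under exact sampling of the smoother. Smooth equations whose flows have non-integrable derivatives appear in [7]. Other score formulas are given in [6], by Malliavin calculus, and formally in [11]; they involve second derivatives of the coefficients. Damping a tangent process and compensating with a stochastic integral is the idea behind the Bismut–Elworthy–Li formula [5] and the method of [10], and we use it below.

Section 2 describes the model and the bridges, and Section 3 defines the score integrand. Section 4 states the results and Section 5 gives the examples. The proofs are in Appendix A.

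## 2 Problem

### 2.1 Model

The signal is the $\mathbb R^d$-valued diffusion
$$dX_t=\mu_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dB_t,\qquad X_0\sim\nu,\tag{2.1}$$
where $B$ is a $d$-dimensional Brownian motion. We write $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. The parameter lies in an open interval $\Theta$; a vector parameter is treated one coordinate at a time.

For data $y_1,\dots,y_T$ observed at unit times, the likelihood, the score and the smoother are
$$p_\theta=\mathbb E_\theta\Big[\prod_{k=1}^Tg_\theta(y_k|X_k)\Big],\qquad S(\theta)=\partial_\theta\log p_\theta,\qquad \frac{d\widehat{\mathbb P}_\theta}{d\mathbb P_\theta}=\frac1{p_\theta}\prod_{k=1}^Tg_\theta(y_k|X_k).$$
We often omit the subscript $\theta$.

### 2.2 Bridging Approach

Consider the interval $[0,1]$ with endpoint $v$, and put $u=1-t$. The auxiliary process is the linear diffusion
$$d\tilde X_t=\tilde\mu(t,\tilde X_t)\,dt+\sigma_\theta(v)\,dW_t,\qquad\tilde\mu(t,x)=\tilde A_\theta(t,v)x+\tilde b_\theta(t,v).$$
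Let $\ell(t,x)$ be the logarithm of its transition density from $(t,x)$ to $(1,v)$. A *guide* $a(t,x)$, depending also on $\theta$ and $v$, defines the proposal
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\{a(t,X_t)\,dt+dW_t\},\qquad t<1.\tag{2.2}$$
The guided bridge and the Delyon–Hu bridge correspond to
$$a^{\rm G}=\sigma(x)^\top\nabla\ell(t,x),\qquad a^{\rm DH}=\frac{\sigma(x)^{-1}(v-x)}{u}.$$

Put $dB=dW+a\,dt$ and $\hat a=a-a^{\rm G}$. The weight up to time $t$ is the Girsanov density multiplied by $e^{\ell(t,X_t)}$:
$$\begin{aligned}\log R_t&=\ell(t,X_t)-\int_0^ta\cdot dB+\tfrac12\int_0^t|a|^2ds\\&=\ell(0,X_0)+\int_0^tL\,ds-\int_0^t\hat a\cdot dW-\tfrac12\int_0^t|\hat a|^2ds.\end{aligned}\tag{2.3}$$
The second line is Itô's formula, with
$$L=(\mu-\tilde\mu)\cdot\nabla\ell+\tfrac12\operatorname{Tr}\big[\{\Sigma(x)-\Sigma(v)\}\{\nabla^2\ell+\nabla\ell\,\nabla\ell^\top\}\big].$$
For $a^{\rm G}$ we have $\hat a=0$, and $R_1$ is the product $R_{\theta,0,1}\overline f_{\theta,0,1}$ of [1].

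## 3 Methodology

### 3.1 The Score Integrand

Differentiate (2.2) in $\theta$ with $(X_0,W,v)$ fixed. Write $V_t$ for the derivative of $X_t$, and put $\mathsf Df=\partial_\theta f+(\nabla f)V_t$ for a function $f$ evaluated at $(t,X_t)$. Then
$$dV_t=\mathsf D\mu\,dt+\mathsf D\sigma\,dB_t+\sigma\,\mathsf Da\,dt,\qquad V_0=0.\tag{3.1}$$
The derivative of (2.3) is
$$H_t=\mathsf D\ell(t,X_t)-\int_0^t\mathsf Da\cdot dB\tag{3.2}$$
$$\phantom{H_t}=\partial_\theta\ell(0,X_0)+\int_0^t\mathsf DL\,ds-\int_0^t\mathsf D\hat a\cdot(dB-a^{\rm G}ds).\tag{3.3}$$
The equality of (3.2) and (3.3) also follows directly from Itô's formula for $\mathsf D\ell(t,X_t)$.

We evaluate these expressions along a path of (2.1), with $v=X_1$. Lemma A.1 shows that the stochastic integrals are then well defined. We set $H=\lim_{t\uparrow1}H_t$, so that, as in an implementation, the derivative is taken under the time integral.

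Let $H^k$ be the same functional on $[k-1,k]$. The bridge score identity of [1, Section 2.2] is
$$S(\theta)=\widehat{\mathbb E}_\theta[\mathcal H],\qquad \mathcal H=\sum_{k=1}^T\big\{H^k+\partial_\theta\log g_\theta(y_k|X_k)\big\}.\tag{3.4}$$
In [1] the smoother is written in the coordinates $(X_0,\dots,X_T,W)$ instead of as a law on paths.

### 3.2 A Saturated Guide

We also consider
$$a^{\rm S}=\frac{\sigma(v)^{-1}(v-x)}{u\sqrt{1+|v-x|^2}}.$$
Its integrand, like the other two, is a functional of the path that uses only first derivatives of the coefficients. It can therefore be combined with any sampler for the smoother.

## 4 Theory

### 4.1 Assumptions

All bounds are locally uniform in $\theta$.

**(A1)** $\mu$ and $\sigma$ are $\mathcal C^2$ in $(\theta,x)$. The functions $\sigma^{-1}$, $\nabla\mu$, $\nabla\sigma$, $\nabla\partial_\theta\mu$ and $\nabla\partial_\theta\sigma$ are bounded.

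**(A2)** $\nu$ does not depend on $\theta$, and $\int e^{\delta|x|^2}\nu(dx)<\infty$ for some $\delta>0$. Each $g_\theta(y_k|x)$ is positive, and it and its $\theta$-derivative are bounded and continuous in $(\theta,x)$.

**(A3)** $\tilde A$, $\tilde b$ and their $\theta$-derivatives are continuous in $(\theta,t,v)$, for $t\in[0,1]$. The matrix $\tilde A$ is bounded, $\tilde b$ has linear growth in $v$, and the $\theta$-derivatives have polynomial growth in $v$.

#### 4.1.1 Discussion of Assumptions

(A1) is the standing assumption (D1) of [1], taken locally in $\theta$ and with added regularity in the parameter. It allows linear growth of $\sigma$, and no bound is placed on second derivatives in $x$. All our examples satisfy (D1). Assumption (A3) covers the Brownian auxiliary process, the Ornstein–Uhlenbeck choice in [1], and linearization of the drift at $v$. Nonlinear auxiliary processes are not covered.

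### 4.2 Main Results

Define a critical exponent $\alpha_c$ and a tail exponent $\beta(\alpha)$ for each of the two classical guides.

| Guide | $\alpha_c$ | $\beta(\alpha)$ |
|---|---|---|
| $a^{\rm G}$ | $1/3$ | $2(1-\alpha)/(1+\alpha)$ |
| $a^{\rm DH}$ | $1/2$ | $2(1-\alpha)$ |

In both cases $\beta(\alpha_c)=1$, and $\beta(\alpha)<1$ for $\alpha>\alpha_c$.

**Theorem 4.1.** *Assume (A1)–(A3). For each of the three guides, the limits $H^k$ exist and are finite almost surely. In addition, the following hold.*

*(i) For $a^{\rm G}$ or $a^{\rm DH}$, suppose that $\|\sigma_\theta(x)\|=o(|x|^{\alpha_c})$ as $|x|\to\infty$, locally uniformly in $\theta$. Then $\widehat{\mathbb E}_\theta|H^k|^p<\infty$ for all $p>0$ and all $k$, and (3.4) holds at every $\theta$.*

*(ii) For $a^{\rm G}$ or $a^{\rm DH}$, suppose that $\|\sigma_\theta(x)\|=O(|x|^\alpha)$ with $\alpha\in(\alpha_c,1)$. Then there are $c,C>0$ such that*
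$$\widehat{\mathbb P}_\theta(|H^k|>h)\le C\exp\{-c(\log h)^{\beta(\alpha)}\},\qquad h\ge2.$$

*(iii) For $a^{\rm S}$, the conclusions of (i) hold without a growth condition.*

**Theorem 4.2.** *Let $\Theta=(1/2,2)$. Each statement below holds for every $\theta\in\Theta$, every $T\geq 1$, every $(\nu,g)$ satisfying (A2) and every auxiliary process satisfying (A3). The constants $c,C>0$ may depend on these choices. Each statement also holds with $H^1$ in place of $\mathcal H$.*

*(i) For $a^{\rm G}$ or $a^{\rm DH}$, and each $\alpha\in(\alpha_c,1)$, there are smooth scalar coefficients satisfying (A1), with $\sigma_\theta(x)=O(|x|^\alpha)$, such that for all large $h$*
$$\widehat{\mathbb P}_\theta(|\mathcal H|>h)\ge c\exp\{-C(\log h)^{\beta(\alpha)}\}.$$

*(ii) For $a^{\rm G}$ or $a^{\rm DH}$, and each $p,\varepsilon>0$, there are smooth scalar coefficients satisfying (A1), with $\limsup_{|x|\to\infty}\sigma_\theta(x)/|x|^{\alpha_c}\le\varepsilon$, such that $\widehat{\mathbb E}_\theta|\mathcal H|^p=\infty$ whenever $|\tilde A|\le1$.*

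*(iii) For $a^{\rm G}$ and the two-dimensional model (5.3), we have for all large $h$*
$$\widehat{\mathbb P}_\theta(|\mathcal H|>h)\ge c\exp\{-C(\log\log h)^2\}.$$

*In cases (i) and (iii), $\widehat{\mathbb E}_\theta|\mathcal H|^p=\infty$ for every $p>0$.*

### 4.3 Implication of Main Results

In the models of Theorem 4.2(i) and (iii), the score exists by Theorem 4.1(iii) and $\mathcal H$ is finite almost surely. Nevertheless $\mathcal H$ is not integrable, so (3.4) fails.

A better sampler does not help. If $\mathcal H_1,\mathcal H_2,\dots$ are independent exact draws under the smoother, the Borel–Cantelli lemma gives
$$\limsup_{n\to\infty}n^{-j}\,|\mathcal H_1+\dots+\mathcal H_n|=\infty\quad\text{almost surely, for every }j>0.$$

A better discretization does not help either. Suppose that a level-$l$ integrand, under its level-$l$ smoother, converges in law to $\mathcal H$. By Fatou's lemma, its absolute moment of every order $p>0$ tends to infinity with $l$. So for these models no scheme that converges in this sense satisfies the boundedness assumption (A4) of [1], or any level-uniform moment bound at stationarity. The theorem of [1] assumes (A4) and is not contradicted, but (A4) cannot be replaced by a moment bound of this kind deduced from (D1).

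Theorem 4.1 gives two continuous-time settings in which the required moments exist. We do not analyse the time discretization or the stochastic approximation in those settings.

## 5 Examples

Both examples are Brownian motions with unknown scale, seen in curved coordinates. For a smooth diffeomorphism $F$ of $\mathbb R^d$, let
$$X_t=F(Z_t),\quad Z_t=Z_0+\theta B_t,\quad\text{so that}\quad\sigma_\theta\circ F=\theta\nabla F,\quad\mu_\theta\circ F=\tfrac12\theta^2\Delta F.\tag{5.1}$$
These models are easy to fit in the coordinate $Z$. The difficulty is created entirely by the bridge parametrization.

### 5.1 A Scalar Diffusion

Fix a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ that equals $0$ on one interval and $1$ on another. For $\alpha\in(0,1)$, $\epsilon\in(0,1]$ and $K\ge1$, put $q=\alpha/(1-\alpha)$. Define $F$ by $F(0)=0$ and
$$F'=e^\phi,\qquad\phi(z)=\sin(Kz)+\tfrac q2\,\chi\big(\log(1+z^2)\big)\log(1+\epsilon^2z^2).\tag{5.2}$$

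The first two derivatives of the second term of $\phi$ vanish at infinity. At $x=F(z)$ we have
$$\sigma\ge\theta/e,\qquad \partial_x\sigma=\theta\phi',\qquad\partial_x\mu=\tfrac12\theta^2(\phi''+\phi'^2).$$
Also $\partial_\theta\sigma=\sigma/\theta$ and $\partial_\theta\mu=2\mu/\theta$, so (A1) holds.

For large $|z|$, and with constants that do not depend on $K$ or $\epsilon$,
$$F'(z)\le C(\epsilon|z|)^q,\qquad c\,\epsilon^q|z|^{q+1}\le|F(z)|\le C\epsilon^q|z|^{q+1}.$$
The lower bound holds because the $\chi$-factor equals one on a fixed proportion of the interval between $z/e$ and $z$. Hence $\limsup_{|x|\to\infty}\sigma_\theta(x)/|x|^\alpha\le C\theta\epsilon^\alpha$.

### 5.2 Two Correlated Diffusions

No oscillation is needed in two dimensions. Let $0<|\rho|<1$, and let $G$ be a $2\times2$ matrix with $GG^\top=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. Take $F_i(z)=\sinh((Gz)_i)$. Then
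$$dX_t^i=\tfrac12\theta^2X_t^i\,dt+\theta\sqrt{1+(X^i_t)^2}\;d(GB_t)^i,\qquad i=1,2,\tag{5.3}$$
and (A1) holds.

## A Mathematical Results

### A.1 Structure

Sections A.2 and A.3 contain the estimates for Theorem 4.1, which is proved in Section A.4. Section A.5 gives a general lower bound, and Section A.6 applies it to the examples.

In Sections A.2–A.4 we assume (A1)–(A3) and work under $\mathbb P_\theta$ on one interval, relabelled $[0,1]$, with $v=X_1$. This suffices because $\widehat{\mathbb P}_\theta$ has a bounded density. We write $\mathcal O(u^\iota)$ for a process, not necessarily adapted, whose $L^p$ norm is at most $C_pu^\iota$ for every $p<\infty$, locally uniformly in $\theta$. By Hölder's inequality, orders add under multiplication.

Let $J_t$ be the Jacobian of the flow of (2.1). Let $U_t$ be the $\theta$-derivative of $X_t$ with $(X_0,B)$ fixed; it solves (3.1) without the last term. We use the standard facts that $X$, $U$, $J$ and $J^{-1}$ have suprema with all moments, and that their increments over $[t,1]$ are $\mathcal O(u^{1/2})$.

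### A.2 Results for the Conditioned Process

Let $\Pi_{t,s}$ solve $\partial_t\Pi_{t,s}=\tilde A(t,v)\Pi_{t,s}$ with $\Pi_{s,s}=I$, and put
$$m_t=\Pi_{t,1}v-\int_t^1\Pi_{t,s}\tilde b\,ds,\qquad Q_t=\int_t^1\Pi_{t,s}\Sigma(v)\Pi_{t,s}^\top\,ds.$$
Then
$$\ell(t,x)=-\tfrac12(x-m_t)^\top Q_t^{-1}(x-m_t)-\tfrac12\log\det(2\pi Q_t)-\int_t^1\operatorname{Tr}\tilde A\,ds.$$
We have $\|\Pi_{t,s}^{\pm1}-I\|\le Cu$ and
$$Q^{-1}-\Sigma(v)^{-1}/u=-(uQ^{-1})\{(Q-u\Sigma(v))/u^2\}\Sigma(v)^{-1}.$$
Therefore
$$\|Q_t^{-1}\|\le C/u,\quad\|uQ_t^{-1}-\Sigma(v)^{-1}\|\le C\min\{1,u\|\Sigma(v)\|\},\quad|m_t-v|\le Cu(1+|v|).\tag{A.1}$$
Moreover, $(Q-u\Sigma(v))/u^2$, $Q^{-1}-\Sigma(v)^{-1}/u$ and $(m-v)/u$ are bounded by a polynomial in $|v|$, and so are their $\theta$-derivatives.

It follows that each of the three guides has the form $a=\sigma(v)^{-1}(v-x)/u+a_1$, where
$$|\partial_\theta a_1|\le\mathcal P\,(1+|x-v|^2/u),\qquad\|\nabla a_1\|\le\mathcal P\,(1+|x-v|/u),$$
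for a polynomial $\mathcal P$ in $|x|$ and $|v|$. The leading term cancels in $\hat a$. Along the path, $X_t-v$ is $\mathcal O(u^{1/2})$, and so are $\Sigma(X_t)-\Sigma(v)$ and its $\theta$-derivative. Thus
$$\partial_\theta\hat a=\mathcal O(1),\qquad\partial_\theta a,\ \nabla\hat a,\ \partial_\theta L=\mathcal O(u^{-1/2}),\qquad\nabla a,\ \nabla L=\mathcal O(u^{-1}).\tag{A.2}$$

Let $\mathcal F_t$ be the filtration of (2.1) and let $\mathcal G_t=\mathcal F_t\vee\sigma(X_1)$. Put $\tilde r_t=\nabla\ell(t,X_t)$, and let $r_t$ be a measurable version of $\mathbb E[\Upsilon_t|\mathcal G_t]$, where
$$\Upsilon_t=\frac1u\int_t^1\big(\sigma(X_s)^{-1}J_sJ_t^{-1}\big)^\top dB_s.$$
We use two classical formulas for a bounded $\mathcal C^1$ function $\varphi$ with bounded gradient. They hold for uniformly elliptic equations whose coefficients are $\mathcal C^1$ with bounded derivatives. The Bismut–Elworthy–Li formula ([5], [13, Theorem 3.1]) gives
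$$\mathbb E[(J_1J_t^{-1})^\top\nabla\varphi(X_1)|\mathcal F_t]=\mathbb E[\varphi(X_1)\Upsilon_t|\mathcal F_t]=\mathbb E[\varphi(X_1)r_t|\mathcal F_t].\tag{A.3}$$
The Clark–Ocone formula [12] states that the integrand in the martingale representation of $\varphi(X_1)$ is $\sigma(X_t)^\top$ times the left side of (A.3). The next lemma is a standard enlargement argument; compare [9].

**Lemma A.1.** *On $[0,1)$, the process $B^*_t=B_t-\int_0^t\sigma(X_s)^\top r_s\,ds$ is a $\mathcal G$-Brownian motion, and $J_t^\top r_t$ is a $\mathcal G$-martingale. Moreover $r_t-\tilde r_t=\mathcal O(1)$.*

*Proof.* Let $s\le t<1$ and $A\in\mathcal F_s$. The Clark–Ocone formula and (A.3) give
$$\mathbb E[1_A\varphi(X_1)(B_t-B_s)]=\mathbb E\Big[1_A\varphi(X_1)\int_s^t\sigma^\top r\Big].$$
So $B^*$ is a continuous $\mathcal G$-martingale, and Lévy's characterization applies.

By (A.3), $\mathbb E[1_A\varphi(X_1)J_t^\top r_t]=\mathbb E[1_AJ_1^\top\nabla\varphi(X_1)]$. The right side does not depend on $t$, which proves the second claim.

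The Burkholder–Davis–Gundy inequality gives
$$\Upsilon_t=\sigma(X_t)^{-\top}(B_1-B_t)/u+\mathcal O(1),\qquad v-X_t=\sigma(X_t)(B_1-B_t)+\mathcal O(u).$$
Together with (A.1), these yield
$$\tilde r_t=\sigma(X_t)^{-\top}(B_1-B_t)/u+\mathcal O(1).\tag{A.4}$$
Hence $\Upsilon_t-\tilde r_t=\mathcal O(1)$. Since $\tilde r_t$ is $\mathcal G_t$-measurable, conditioning completes the proof. ∎

### A.3 Results for the Tangent Process

Define the matrix $E_t$ by $\sigma(X_t)\nabla a(t,X_t)=-(I+E_t)/u$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $J_tJ_{\tau_i}^{-1}$ or its inverse has norm $2$. This is a greedy partition in the spirit of [3]. Put
$$N=\min\{n:\tau_n\ge1\},\qquad\mathcal I=\int_0^1\|E_t\|\frac{dt}u,\qquad\Lambda=4^Ne^{4\mathcal I}.$$

Both $J$ and $J^{-1}$ solve linear equations with bounded coefficients, so $\mathbb P(\tau_{i+1}-\tau_i\le\delta|\mathcal F_{\tau_i})\le C\delta$. For every $\lambda>0$ this gives $\mathbb E[e^{-\lambda(\tau_{i+1}-\tau_i)}|\mathcal F_{\tau_i}]\le C/\lambda$, and hence $\mathbb P(N>n)\le e^\lambda(C/\lambda)^n$. Thus $N$ has all exponential moments.

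**Lemma A.2.** *We have $|V_t|\le\Lambda\,\mathcal O(u^{1/2})$.*

*Proof.* Variation of constants in (3.1) gives
$$V_t=U_t+J_t\int_0^tJ_s^{-1}\sigma\,\mathsf Da\,ds.\tag{A.5}$$
Put $D_t=U_t-J_tJ_1^{-1}U_1$, which is $\mathcal O(u^{1/2})$, and put $\bar V=V-D$. Then
$$\frac d{dt}(J^{-1}\bar V)=J^{-1}\Big\{-\frac{I+E}u\bar V+f\Big\},\qquad f=\sigma\{\partial_\theta a+(\nabla a)D\}=\mathcal O(u^{-1/2}).$$

Let $\Psi_{s,t}$ be the propagator of $w$ in the random ordinary differential equation $\frac d{dt}(J^{-1}w)=-J^{-1}Ew/u$. For $\tau_i\le s\le t\le\tau_{i+1}$, apply Grönwall's inequality to $J_{\tau_i}J_t^{-1}w_t$. This gives $\|\Psi_{s,t}\|\le4\exp(4\int_s^t\|E\|/u)$. Multiplying over the partition, $\|\Psi_{s,t}\|\le\Lambda$ for all $s\le t<1$. Finally,
$$\bar V_t=(1-t)\Psi_{0,t}J_1^{-1}U_1+\int_0^t\frac{1-t}{1-s}\Psi_{s,t}f_s\,ds,$$
and the claim follows from Minkowski's inequality. ∎

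**Lemma A.3.** *For each guide, $\Lambda<\infty$ almost surely. In cases (i) and (iii) of Theorem 4.1, $\Lambda$ has all moments, locally uniformly in $\theta$. In case (ii), $\mathbb P(\Lambda>h)\le C\exp\{-c(\log h)^{\beta(\alpha)}\}$ for $h\ge2$.*

*Proof.* Put
$$\bar\sigma=2+\sup_t\|\sigma(X_t)\|,\qquad\Xi=2+|X_0|+\sup_{t<1}u^{-1/4}\Big|\int_t^1\sigma(X_s)\,dB_s\Big|.$$
Grönwall's inequality gives $\sup_t|X_t|\le C\Xi$, and then $|X_t-v|\le C\Xi u^{1/4}$. Differentiating the guides and using (A.1), we obtain
$$\|E_t\|\le C\begin{cases}\bar\sigma|X_t-v|+u\bar\sigma(1+|v|)+\bar\sigma^2\min\{1,u\bar\sigma^2\}&\text{for }a^{\rm G},\\|X_t-v|&\text{for }a^{\rm DH},\\\min\{1,|X_t-v|\}&\text{for }a^{\rm S}.\end{cases}$$
For the last line, note that $\|\sigma(x)\sigma(v)^{-1}-I\|\le C|x-v|$. The Jacobian of $w\mapsto w/\sqrt{1+|w|^2}$ has norm at most $(1+|w|^2)^{-1/2}$ and differs from $I$ by at most $C|w|$.

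Integrating, $\mathcal I$ is at most
$$C(\bar\sigma\Xi+\bar\sigma^2\log\bar\sigma),\qquad C\Xi,\qquad C\log\Xi,\tag{A.6}$$
respectively.

Apply the exponential martingale inequality on each interval $[1-2^{-j},1]$ and sum over $j$. For $h\ge s>0$ this gives
$$\mathbb P\Big(\sup_{t<1}u^{-1/4}\Big|\int_t^1\sigma\,dB\Big|>h,\ \bar\sigma\le s\Big)\le C\sum_{j\ge0}e^{-c2^{j/2}h^2/s^2}\le Ce^{-ch^2/s^2}.\tag{A.7}$$
Taking $s=\sqrt h$ shows that $\Xi$ has all moments. So $\Lambda$ is always finite, and it has all moments for $a^{\rm S}$.

Now suppose that $\|\sigma(x)\|\le C_\varepsilon+\varepsilon|x|^\alpha$, where $0<\alpha<1$. On $\{\Xi\le2h\}$ we have $\bar\sigma\le C\varepsilon h^\alpha$ for large $h$. Applying (A.7) on the events $\{2^jh<\Xi\le2^{j+1}h\}$ gives
$$\mathbb P(\Xi>h)\le C_\varepsilon\exp(-c\,\varepsilon^{-2}h^{2-2\alpha}),\tag{A.8}$$
with $c$ independent of $\varepsilon$, provided that $|X_0|$ satisfies a bound of the same form. On the first observation interval this follows from (A2). On later intervals it follows by induction, because $|X_1|\le C\Xi$.

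By (A.6), $\mathcal I\le C\Xi^{1+\alpha}$ for $a^{\rm G}$ and $\mathcal I\le C\Xi$ for $a^{\rm DH}$. In case (ii), (A.8) then gives the stated tail. In case (i) we take $\alpha=\alpha_c$, and $\varepsilon$ is arbitrary. So $\Xi^{4/3}$, respectively $\Xi$, has all exponential moments, and $\Lambda$ has all moments. ∎

### A.4 Proof of Theorem 4.1

*Existence, moments and tails.* By (A.2) and Lemma A.2,
$$|\mathsf DL|+|\mathsf Da|\le\Lambda\,\mathcal O(u^{-1/2}),\qquad|\mathsf D\hat a|\le\Lambda\,\mathcal O(1).$$
By Lemma A.1, $dB-a^{\rm G}dt=dB^*+\mathcal O(1)\,dt$. Hence (3.3) can be written as
$$H_t=\partial_\theta\ell(0,X_0)+\int_0^t\xi_s\,ds-\int_0^t\mathsf D\hat a\cdot dB^*,$$
where
$$\int_0^1|\xi|\,ds+\Big(\int_0^1|\mathsf D\hat a|^2ds\Big)^{1/2}\le\Lambda\,\Xi'$$
for a random variable $\Xi'$ with all moments. So $H_t$ converges almost surely. In cases (i) and (iii) it converges in every $L^p$, and the moments of $H$ are locally bounded in $\theta$.

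In case (ii), outside the event $\{\Lambda>h^{1/2}\}\cup\{\Xi'>h^{1/4}\}$ the quadratic variation of the stochastic integral is at most $h^{3/2}$. The exponential martingale inequality then gives
$$\mathbb P(|H|>h)\le\mathbb P(\Lambda>h^{1/2})+C/h,$$
which proves (ii).

*The identity on one interval.* Consider cases (i) and (iii), and let $\varphi$ be as in (A.3). It may also depend on $\mathcal F_0$. We write $\varphi$ for $\varphi(X_1)$, which is $\mathcal G_0$-measurable. Lemma A.1 and (A.5) give
$$\mathbb E\Big[\varphi\int_0^t\mathsf Da\cdot dB\Big]=\int_0^t\mathbb E\big[\varphi\,(J_s^{-1}\sigma\,\mathsf Da)\cdot J_s^\top r_s\big]ds=\mathbb E[\varphi\,r_t\cdot(V_t-U_t)].$$
Inserting this in (3.2),
$$\mathbb E[\varphi H_t]=\mathbb E[\varphi\,\partial_\theta\ell(t,X_t)]+\mathbb E[\varphi\,(\tilde r_t-r_t)\cdot V_t]+\mathbb E[\varphi\,r_t\cdot U_t].$$

The second term is $O(u^{1/2})$. By (A.3), the third equals $\mathbb E[\nabla\varphi(X_1)\cdot J_1J_t^{-1}U_t]$.

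For the first term, put $\zeta=(B_1-B_t)/\sqrt u$. The formula for $\ell$ and (A.4) give
$$\partial_\theta\ell(t,X_t)=\tfrac12\operatorname{Tr}\big[(\sigma^{-1}\partial_\theta\Sigma\,\sigma^{-\top})(X_t)\,(\zeta\zeta^\top-I)\big]+\mathcal O(u^{1/2}).$$
The trace has mean zero given $\mathcal F_t$, and $\varphi(X_1)=\varphi(X_t)+\mathcal O(u^{1/2})$. So the first term is also $O(u^{1/2})$. Letting $t\uparrow1$, we obtain
$$\mathbb E[\varphi(X_1)H]=\mathbb E[\nabla\varphi(X_1)\cdot U_1].\tag{A.9}$$

*The identity on $[0,T]$.* Let $\varphi(x_0,\dots,x_T)$ be bounded and $\mathcal C^1$ with bounded gradient. Put $\varphi_k=\mathbb E[\varphi|X_0,\dots,X_k]$, which is a function of the same class. Let $U^k$ be the terminal value of $U$ on $[k-1,k]$.

With $B$ fixed, $\partial_\theta X_j=\sum_{k\le j}J_jJ_k^{-1}U^k$. The Markov property and (A.9) therefore give
$$\partial_\theta\mathbb E_\theta[\varphi]=\sum_k\mathbb E_\theta[\nabla_{x_k}\varphi_k\cdot U^k]=\mathbb E_\theta\Big[\varphi\sum_kH^k\Big].$$
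This derivative is continuous in $\theta$, because $X$ and $\partial_\theta X$ are continuous in $\theta$ in $L^2$.

A bounded continuous $\varphi$ is a bounded, locally uniform limit of such functions. The right side then converges locally uniformly in $\theta$, by tightness and the $L^2$ bound on $H^k$. So the formula extends to bounded continuous $\varphi$. Applying it to $\prod_kg_\theta(y_k|x_k)$, with the product rule and (A2), gives (3.4). ∎

### A.5 A Lower Bound

Consider a model (5.1) satisfying (A1), and fix $\theta$ and $v$. We regard $a$ and $\ell$ as functions of $(t,z)$, and gradients are now taken in $z$.

Suppose that $a=\theta\nabla\lambda$. This holds for $a^{\rm G}$ with $\lambda=\ell$, and it holds for $a^{\rm DH}$ when $d=1$. Put
$$M=\theta\nabla a,\qquad\mathcal K=\partial_t\lambda+\tfrac12\theta^2(\Delta\lambda+|\nabla\lambda|^2).$$
The matrix $M$ is symmetric, and $\nabla\mathcal K=\theta^{-1}\partial_ta+\tfrac\theta2\Delta a+\theta^{-1}Ma$.

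The proposal is $dZ=\theta(a\,dt+dW)$. Its tangent $\mathsf V=(\nabla F)^{-1}V$ satisfies
$$\frac d{dt}(\mathsf V-B)=\theta\,\partial_\theta a+M\mathsf V,\qquad B_t=(Z_t-Z_0)/\theta.\tag{A.10}$$
Applying Itô's formula to $\mathsf D\lambda$, as in (3.3), gives
$$H_t=\mathsf D(\ell-\lambda)(t,Z_t)+\partial_\theta\lambda(0,Z_0)+\int_0^t(\partial_\theta\mathcal K+\nabla\mathcal K\cdot\mathsf V)\,ds.\tag{A.11}$$

Let $\Phi_{s,t}$ be the propagator of $\dot\xi=M(t,Z_t)\xi$. We use two conditions.

**(N)** For all $t<1$ and $\xi,\gamma,z_0\in\mathbb R^d$ with $\xi\ne0$, neither of the following functions of $z$ is constant:
$$\xi\cdot\{\theta\,\partial_\theta a+\theta^{-1}M(z-z_0)\}(t,z),\qquad\xi\cdot\{\nabla\mathcal K+M\gamma\}(t,z).$$

**(I)** There are an interval $[t_1,t_2]\subset(0,1)$ of length $\tau$, constants $\varrho,C_0>0$, points $z_n$ and numbers $\kappa_n\to\infty$ with the following properties for large $n$.

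- $\|M(t,z)\|\le C_0\kappa_n$ whenever $t\in[t_1,t_2]$ and $z$ is within $\varrho$ of the segment $[0,z_n]$.
- $\|\Phi_{s,t}\|\ge e^{\kappa_n(t-s)}$ for every path that stays within $\varrho$ of $z_n$ during $[s,t]\subset[t_1,t_2]$.

**Lemma A.4.** *For almost every $v$ at which (N) and (I) hold, there is $c>0$ such that, for all large $n$,*
$$\widehat{\mathbb P}\big(|\mathcal H|>c\,e^{\kappa_n\tau/2}\,\big|\,X_1=v\big)\ge c\exp\Big\{-\frac{4(1+C_0)|z_n|^2}{\theta^2\tau}\Big\}.$$
*The same bound holds for $H^1$.*

*Proof.* We prove the bound after further conditioning, with constants that depend on the conditioned values. This suffices, since by countable additivity one choice of constants works on a set of positive probability.

*Step 1: removing the terminal singularity.* Fix $s_3\in(t_2,1)$, and condition on $Z_0$ and $(Z_t)_{t\ge s_3}$. The density of $\widehat{\mathbb P}$ is then fixed, so $Z$ is a Brownian bridge on $[0,s_3]$ with variance parameter $\theta^2$.

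For $t>s_3$, equations (A.10) and (A.11) show that $H_t-\int_0^{s_3}(\partial_\theta\mathcal K+\nabla\mathcal K\cdot\mathsf V)\,ds$ is a non-random affine function of $\mathsf V_{s_3}$. The points at which these affine functions converge as $t\uparrow1$ form an affine subspace, and the limit is affine on it. By Theorem 4.1, $\mathsf V_{s_3}$ lies in this subspace almost surely. Hence there are constants $c_0\in\mathbb R$ and $\gamma\in\mathbb R^d$ such that
$$\mathcal H=c_0+\gamma\cdot\mathsf V_{s_3}+\int_0^{s_3}(\partial_\theta\mathcal K+\nabla\mathcal K\cdot\mathsf V)\,ds.$$
The same holds for $H^1$ with a different $c_0$.

*Step 2: a second difference.* Put $s_1=\eta$ and $s_2=s_3-\eta$, where $\eta$ is small enough that $s_1<t_1$ and $s_2>t_2$. Condition also on $Z_{s_1}$ and $Z_{s_2}$. The path splits into three independent bridges $\omega_1,\omega_2,\omega_3$. Since (A.10) is affine,
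$$\mathcal H=f_1(\omega_1,\omega_2)+f_2(\omega_2,\omega_3)+\Gamma(\omega_3)\cdot\Phi(\omega_2)\,\mathsf V_{s_1}(\omega_1)$$
for some functions $f_1,f_2$, where
$$\Phi=\Phi_{s_1,s_2},\qquad\Gamma=\Phi_{s_2,s_3}^\top\gamma+\int_{s_2}^{s_3}\Phi_{s_2,s}^\top\nabla\mathcal K\,ds.$$

Take independent copies of $\omega_1$ and $\omega_3$, and let $\delta\mathsf V$ and $\delta\Gamma$ be the resulting differences of $\mathsf V_{s_1}$ and $\Gamma$. In the alternating sum of the four values of $\mathcal H$, both $f_1$ and $f_2$ cancel. What remains is $\delta\Gamma\cdot\Phi\,\delta\mathsf V$. Therefore
$$\widehat{\mathbb P}(|\mathcal H|>h)\ge\tfrac14\,\widehat{\mathbb P}(|\delta\Gamma\cdot\Phi\,\delta\mathsf V|>4h).\tag{A.12}$$

*Step 3: non-degeneracy.* The quantities $\mathsf V_{s_1}-B_{s_1}$ and $\Gamma$ solve linear ordinary differential equations. They are defined for any bounded measurable path and are continuous under bounded almost everywhere convergence. On the constant path $z$, as $\eta\downarrow0$,
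$$\mathsf V_{s_1}-B_{s_1}=\eta\{\theta\,\partial_\theta a+\theta^{-1}M(z-Z_0)\}(0,z)+o(\eta),$$
$$\Gamma=\gamma+\eta\{\nabla\mathcal K+M\gamma\}(s_3,z)+o(\eta).$$
By (N), each expression in braces takes $d+1$ affinely independent values. Fix $\eta$ so small that the corresponding values of $\mathsf V_{s_1}-B_{s_1}$, and those of $\Gamma$, are still affinely independent.

A constant path is a bounded almost everywhere limit of continuous paths with any prescribed endpoints, and a Brownian bridge has full support. So the supports of $\delta\mathsf V$ and $\delta\Gamma$ both span $\mathbb R^d$.

It follows that $A\mapsto\widehat{\mathbb E}[1\wedge|\delta\Gamma\cdot A\,\delta\mathsf V|]$ is positive and continuous on the compact set of matrices of norm one. Since $\Phi$ is independent of $(\delta\Gamma,\delta\mathsf V)$, (A.12) yields
$$\widehat{\mathbb P}(|\mathcal H|>ch)\ge c\,\widehat{\mathbb P}(\|\Phi\|\ge h),\qquad h>0.$$

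*Step 4: an unstable excursion.* Put $\delta=\tau/\{4(1+C_0)\}$. Let $\pi_n$ be the piecewise linear path that takes the values
$$Z_{s_1},\ 0,\ z_n,\ z_n,\ 0,\ Z_{s_2}\quad\text{at the times}\quad s_1,\ t_1,\ t_1+\delta,\ t_2-\delta,\ t_2,\ s_2.$$
Suppose that $\omega_2$ stays within $\varrho$ of $\pi_n$. Outside $[t_1,t_2]$, the propagators and their inverses are bounded uniformly in $n$. Hence (I) gives
$$\|\Phi\|\ge c\exp\{\kappa_n(\tau-2\delta)-2\delta C_0\kappa_n\}=c\,e^{\kappa_n\tau/2}.$$

By the Cameron–Martin formula, the symmetry of a centred ball and Jensen's inequality, this event has probability at least
$$c\exp\Big\{-\frac1{2\theta^2}\int_{s_1}^{s_2}|\dot\pi_n|^2dt\Big\}\ge c'\exp\Big\{-\frac{|z_n|^2}{\theta^2\delta}\Big\}.$$
Combining this with Step 3 proves the lemma. ∎

### A.6 Proof of Theorem 4.2

*The scalar model.* Take $F$ from (5.2), $[t_1,t_2]=[1/4,1/2]$ and $\varrho=1/K$. Restrict $v$ to $F([-1,1])$, an event of positive probability. On this event $\Sigma(v)$ is bounded above and below, uniformly in $K$ and $\epsilon$.

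For $a^{\rm G}$ we have
$$a=-\theta Q_t^{-1}(F-m_t)F',\qquad M=-\theta^2Q_t^{-1}F'\{F'+(F-m_t)\phi'\}.$$
Choose $z_n\uparrow\infty$ such that $z_{n+1}/z_n$ is bounded, $\cos(Kz_n)=-1$, and the $\chi$-factor equals one on $[z_n-1,z_n+1]$. For large $n$ we have $\phi'\le-K/2$ within $\varrho$ of $z_n$. Also $F'=o(F)$. The estimates of Section 5.1 then give, for $t\in[t_1,t_2]$,
$$M\ge\kappa_n:=cK\epsilon^{2q}z_n^{2q+1}\ \text{ on }[z_n-\varrho,z_n+\varrho],\qquad|M|\le C_0\kappa_n\ \text{ on }[-1,z_n+1].$$

For $a^{\rm DH}$ we have
$$a=\frac{v-F}{\theta uF'},\qquad M=\frac{-1+(F-v)\phi'/F'}u.$$
Now choose $z_n$ with $\cos(Kz_n)=1$ and with the $\chi$-factor equal to zero on $[z_n-1,z_n+1]$. Within $\varrho$ of $z_n$ we have $\phi'\ge K/2$ and $F'\le e$, while $F'\ge1/e$ everywhere. The same two bounds therefore hold with $\kappa_n=cK\epsilon^qz_n^{q+1}$.

In both cases (I) holds. The constants $c$ and $C_0$ depend only on $q$, $\chi$ and the bound on $\tilde A$.

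To check (N), fix $t<1$ and evaluate at $z_n$. In both cases $|a|\to\infty$ and $|M|\to\infty$, while $\partial_\theta a$, $\partial_ta$ and $\partial_z^2a$ are $O(|M|)$. So the two functions in (N) are asymptotic to $\xi Mz_n/\theta$ and $\xi Ma/\theta$. Both are unbounded.

For (i), take $K=\epsilon=1$. Then $z_n^2\asymp\kappa_n^{\beta(\alpha)}$, because
$$\frac2{2q+1}=\frac{2(1-\alpha)}{1+\alpha},\qquad\frac2{q+1}=2(1-\alpha).$$
Since $\kappa_{n+1}/\kappa_n$ is bounded, Lemma A.4 gives the stated bound for all large $h$, conditionally on $v$. Restricting to a set of $v$ of positive probability on which the constants are uniform removes the conditioning.

For (ii), take $\alpha=\alpha_c$. This means $q=1/2$ for $a^{\rm G}$ and $q=1$ for $a^{\rm DH}$, and in both cases $\kappa_n=cK\epsilon z_n^2$. First choose $\epsilon$ so that the growth constant in Section 5.1 is at most $\varepsilon$. Lemma A.4 gives, for large $n$,
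$$\widehat{\mathbb E}\big[|\mathcal H|^p\,\big|\,X_1=v\big]\ge c'\exp\big\{(pcK\epsilon/8-C)z_n^2\big\}.$$
Here $c$ and $C$ do not depend on $K$, $\theta$ or $v$, or on the auxiliary process when $|\tilde A|\le1$. Choose $K>8C/(pc\epsilon)$ and let $n\to\infty$.

*The two-dimensional model.* Put $w=Gz$ and $x_i=\sinh w_i$. Then $M=\theta^2G^\top(\nabla_w^2\ell)G$, where
$$-\nabla_w^2\ell=\operatorname{diag}(\cosh w_i)\,Q_t^{-1}\operatorname{diag}(\cosh w_i)+\operatorname{diag}\big(x_i\,\{Q_t^{-1}(x-m_t)\}_i\big).$$
As $t\uparrow1$ we have $uQ_t^{-1}\to\Sigma(v)^{-1}$. The off-diagonal entry of the limit is non-zero because $\rho\ne0$. So we can choose $t_1$ such that $A=Q_{t_1}^{-1}$ has $A_{12}\ne0$.

Put $b=(-3A_{22}/A_{12},\,1)$ and $z_n=F^{-1}(nb)$, so that $|z_n|=O(\log n)$. At $(t_1,z_n)$ the matrix $n^{-2}\nabla^2_w\ell$ converges. The diagonal entries of its limit are
$$-2A_{11}b_1^2+3A_{22}<0\qquad\text{and}\qquad A_{22}>0,$$
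where the first inequality uses $A_{12}^2<A_{11}A_{22}$. Hence $n^{-2}M(t_1,z_n)$ converges to a symmetric matrix $M_0$ with eigenvalues $\lambda_+>0>\lambda_-$.

Choose $\varrho$ and $t_2-t_1$ small. For large $n$ we then have $\|n^{-2}M(t,z)-M_0\|\le\lambda_+/2$ whenever $t\in[t_1,t_2]$ and $|z-z_n|\le\varrho$. Let $\dot\xi=M\xi$ along a path in this ball, and let $\xi_\pm$ be the coordinates of $\xi$ in an orthonormal eigenbasis of $M_0$. Then
$$\frac d{dt}(\xi_+^2-\xi_-^2)\ge n^2\big\{2\lambda_+\xi_+^2-\lambda_+(\xi_+^2+\xi_-^2)\big\}=n^2\lambda_+(\xi_+^2-\xi_-^2).$$
Starting from the unit eigenvector for $\lambda_+$ gives $\|\Phi_{s,t}\|\ge e^{\kappa_n(t-s)}$, with $\kappa_n=\lambda_+n^2/2$. Within $\varrho$ of the segment $[0,z_n]$ we have $\cosh w_i\le Cn$, so $\|M\|\le Cn^2$ there. This proves (I).

For (N), choose $i$ with $(G\xi)_i\ne0$. Let $w=se_i$ with $s\to\infty$, and put $g_i=G^\top e_i$, which is a unit vector with $g_i\cdot z=s$. Then
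$$a=-\tfrac\theta4(Q_t^{-1})_{ii}\,e^{2s}g_i+O(e^s),\qquad M=-\tfrac{\theta^2}2(Q_t^{-1})_{ii}\,e^{2s}g_ig_i^\top+O(e^s),$$
while $\partial_\theta a$, $\partial_ta$ and $\Delta a$ are $O(e^{2s})$. The two functions in (N) are asymptotic to non-zero multiples of $se^{2s}$ and $e^{4s}$, so neither is constant.

Lemma A.4 now gives $\widehat{\mathbb P}(|\mathcal H|>ce^{cn^2})\ge c\exp\{-C(\log n)^2\}$ for large $n$, after removing the conditioning as before. This proves (iii).

Finally, the lower bounds in (i) and (iii) decay more slowly than any power of $h$. Hence no moment of positive order is finite. ∎
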